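# How Long Can Deception Last? A Square-Root Law for Adversarial Graph Traversal on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the duration of equilibrium play in the adversarial graph traversal game, in which an agent with a private goal and an adversary with a private capability move in turn. Let $W$ be the ratio of the worst-case distance to a goal to the smallest edge cost. The known bound on the expected duration is linear in $W$. We prove that every Nash equilibrium lasts at most $\kappa\sqrt W$ steps in expectation. The factor $\kappa$ is exponential in the number of game states and linear in the number of types, but does not depend on the costs or the priors. The exponent $1/2$ is attained on graphs with at most six nodes, whichever player holds the secret, while with simultaneous moves no exponent below $1$ holds for all graphs. It follows that on a fixed graph with fixed type sets, abandoning deception after $t$ rounds need only cost the agent an $O(1/t)$ fraction of the worst-case distance, however cheap the edges are. This rate is sharp.

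## I. Introduction

In a dynamic game with private information, delay can be useful. A player who has not yet committed has not yet been identified, and the opponent may commit first. When the players decide when the game ends, its length is therefore part of the solution.

This is the case in the *Adversarial Graph Traversal* (AGT) game of Rostobaya, Berneburg and Shishika [1], which extends the complete-information model of [2]. A mobile agent (Blue) travels to a private goal, and an adversary (Red) changes the edge costs within the limits of a private capability. Under complete information, every equilibrium move lowers the value by exactly its cost, so play never returns to an earlier state. Under incomplete information, Blue may profit from walking in circles. We ask how long this can go on.

Existing results give a budget argument. Blue can always finish at cost at most $D$ and pays at least $c$ per move, so the expected duration is $O(W)$, where $W=D/c$. This estimate, familiar from stochastic shortest path games [3], underlies the termination proof for the double oracle algorithm in [1]. There it bounds the effect of play after time $t$ by $O(DW/t)$. Work on multi-objective stochastic games [4], [5] and on opponents with hidden restrictions [6] addresses decidability and approximation in related models. The closest rate that we know is due to Sorin [7]. In repeated games with incomplete information and sequential moves, the $t$-stage value converges at rate $1/t$, whereas simultaneous moves can force $1/\sqrt t$ [8]. Those games have no physical state and no endogenous termination. Unboundedly long revelation is also known in the theory of bi-martingales [9] and in long information design [10].

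We show that on every fixed graph the budget argument is wasteful by a square root. The proof lets Blue's strategy from one run of an equilibrium play against Red's strategy from an independent run. This is possible whenever the two runs are in the same state. We schedule the runs so that they fail to meet only if *both* stop repeating their past, an event whose probability is a square.

Our contributions are: (i) an $O(\sqrt W)$ bound, for a fixed graph and fixed type sets, on the expected duration of every equilibrium of the two-sided game; (ii) matching examples for both one-sided games, in which no equilibrium has bounded duration; (iii) a sharp $O(D/t)$ bound, with a constant independent of costs and priors, on Blue's loss from a deadline $t$; and (iv) examples showing that the law fails for simultaneous moves. Our constants are exponential in the number of states, so (i) and (iii) improve on the budget argument only when $W$ is large relative to the graph.

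## II. Problem Formulation

We recall the model of [1] and then define the quantities that govern its duration.

*Notation.* We write $\Delta(X)$ for the distributions on a finite set $X$, and $\langle\cdot,\cdot\rangle$ for the standard inner product.

### A. Incomplete-information Game [1]

There are $K$ terrain graphs on a common directed graph with $N$ nodes. Terrain $G^k$ has positive edge costs $w^k$. Blue's type $\theta\in\Theta^{\mathsf b}$ specifies a goal set $\mathcal F(\theta)$, which is reachable from every node. Red's type $\phi\in\Theta^{\mathsf r}$ specifies an action graph on the terrains, which contains every self-loop. The type sets are finite, and the types are drawn independently from known priors. We discard types of prior probability zero.

At even times Blue traverses an edge and pays its current cost. At odd times Red changes the terrain along an edge of its action graph. Two such moves form a *round*. All moves are public. The game ends at the first time $T$ at which Blue is in $\mathcal F(\theta)$. The number $B$ of Blue's moves satisfies $B\le T\le 2B$.

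Let $J(\sigma,\tau)$ be the expected total cost under behavioral strategies $\sigma$ of Blue, who minimizes, and $\tau$ of Red, who maximizes.

**Definition 1.** A pair $(\sigma,\tau)$ is *$\epsilon$-optimal* if $\sup_{\tau'}J(\sigma,\tau')\le\inf_{\sigma'}J(\sigma',\tau)+\epsilon$. A (Nash) *equilibrium* is a $0$-optimal pair, and its cost is the *value* $V$.

### B. Cost Ratio

A *position* consists of a node, a terrain and the player to move. There are $n=2NK$ positions. Let $b\le\max(N,K)$ be the largest number of successors of a position, counting the moves of all types.

Let $c$ be the smallest edge cost in any terrain. Let $D$ be the largest distance from a node to a goal set under the costs $\max_k w^k$. These are $C_{\min}$ and $\overline d_{\max}$ in [1]. We exclude the trivial case $D=0$ and put
$$W\triangleq D/c\ge1 .$$
Blue's *default strategy* follows a shortest path for the costs $\max_k w^k$. From any position it arrives within $N-1$ moves and pays at most $D$.

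**Lemma 1.** *An equilibrium exists. If $(\sigma_k,\tau_k)$ is $\epsilon_k$-optimal and $\epsilon_k\to0$, then some subsequence converges pointwise to an equilibrium, and along it $\mathbb E[B]$ converges to its value in that equilibrium.*

*Proof.* See appendix.

## III. Solution Method

Throughout this section we fix an equilibrium $(\sigma,\tau)$. We divide its play into phases, compare different histories in one phase, and deduce that play cannot repeat itself too reliably.

### A. Phases

Take a public history after which the game continues with positive probability, and condition on this event. The types remain independent, because the probability of the event factors into a term for each player. Let $\Theta_0^{\mathsf b}$ and $\Theta_0^{\mathsf r}$ be the supports of the posteriors.

The *phase tree* has this history as its root, and the root is *inner*. The children of an inner vertex are its one-move extensions of positive probability. At a vertex $h$, let $x_h$ and $y_h$ be the posteriors on Blue's and Red's types. At a child they are taken before learning whether the last move ended the game. A child is inner if the supports are still $\Theta_0^{\mathsf b}$ and $\Theta_0^{\mathsf r}$ and no type in $\Theta_0^{\mathsf b}$ is at its goal. Otherwise it is a *leaf*.

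Let $C(h)$ be the cost paid from the root to $h$, and let $Y$ be the cost paid from the root to the end of the game. For types of positive probability at $h$, define the finite numbers
$$u_h(\theta)\triangleq\mathbb E[Y\mid h,\theta],\qquad v_h(\phi)\triangleq\mathbb E[Y\mid h,\phi].$$
A type that has probability zero at a leaf keeps its entry from the parent. The equilibrium condition gives the following property.

**(P)** No Blue type $\theta$ of positive probability at $h$ can bring its conditional expectation of $Y$ below $u_h(\theta)$ by changing its play after $h$. No Red type $\phi$ of positive probability at $h$ can raise it above $v_h(\phi)$.

Suppose Blue moves at an inner vertex $g$. Then $y$ does not change. Neither does $u$, since by (P) every move used by $\theta$ yields exactly $u_g(\theta)$. The pair $(x_g,v_g)$ is the average of $(x_h,v_h)$ over the children $h$, because the law of Blue's move does not depend on $\phi$. Symmetrically, a Red move leaves $(x,v)$ unchanged, and $(y_g,u_g)$ is the average of $(y_h,u_h)$.

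### B. Cross-play

For a vertex $h$ other than the root, let $h^-$ be its parent. The *label* $\ell(h)$ is the position at $h^-$. All children of a vertex thus have the same label, so the next label is known one step in advance. For vertices $h,h'$ other than the root, define
$$\Gamma(h,h')\triangleq\langle x_h,u_{h'}\rangle-\langle y_{h'},v_h\rangle,\qquad M(h,h')\triangleq\Gamma(h,h')+\Gamma(h',h).$$
We have $\Gamma(h,h)=0$, since both terms equal $\mathbb E[Y\mid h]$. By the preceding paragraph, $\Gamma$ and $M$ are martingales in each argument separately. Moreover, a Red move in the first argument does not change $\Gamma$, and neither does a Blue move in the second. This alternation is the bi-martingale structure of [9].

**Lemma 2.** *We always have $M(h,h')\le2D$. If $\ell(h)=\ell(h')$, then*
$$\Gamma(h,h')\le C(h'^-)-C(h^-),\tag{1}$$
*and hence $M(h,h')\le0$.*

*Proof.* See appendix.

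### C. Repetition

Let $h_1,\dots,h_L$ be the vertices that the play visits after the root, where $h_L$ is a leaf. The depth $L$ is almost surely finite, because the expected cost is finite. Write
$$\Lambda[i,j)\triangleq\{\ell(h_i),\dots,\ell(h_{j-1})\}.$$

Let $g$ be an inner vertex of depth $t\ge1$. Its *likely path* $g_0=g,g_1,\dots$ repeatedly takes a most probable child, with ties broken by a fixed rule. It stops at $g_n$ or at a leaf, whichever comes first. Given $g$, this path is followed with probability at least
$$q\triangleq b^{-n}.$$
Let $Z(g)$ be the set of labels on the likely path. Let $\mathcal C(g)$ be the family of those sets $\Lambda[i,t)$, $1\le i<t$, that contain $Z(g)$. This family is determined by $g$ and is a chain under inclusion.

**Definition 2.** A play through $g$ *repeats at $g$* if there are $S\in\mathcal C(g)$ and times $t+n<t'<t''\le L$ such that $\Lambda[t,t')=\Lambda[t',t'')=S$.

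In words, the play covers a set of recently visited positions twice more before leaving it.

**Lemma 3.** *Given any inner vertex $g$ other than the root, the play fails to repeat at $g$ with probability at least $q/(2\sqrt W)$.*

*Proof.* See appendix.

## IV. Theoretical Results

We first bound the duration of equilibrium play and show that the exponent is exact. We then turn to deadlines and to simultaneous moves.

### A. Duration of Equilibrium Play

Among suitably spaced times, a play can fail to repeat only a bounded number of times. Combined with Lemma 3, this gives our main result. Put
$$\kappa\triangleq2(n+1)(6b^2)^n\big(|\Theta^{\mathsf b}|+|\Theta^{\mathsf r}|-1\big).$$

**Theorem 1.** *In every equilibrium of every AGT game, $\mathbb E[T]\le\kappa\sqrt W$. Moreover, $\mathbb P\big(T>j\lceil2\kappa\sqrt W\rceil\big)\le2^{-j}$ for every integer $j\ge0$.*

*Proof.* See appendix.

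By Lemma 1, the approximate equilibria computed in [1] satisfy $\limsup\mathbb E[B]\le\kappa\sqrt W$ as their error tends to zero.

**Theorem 2.** *For every integer $R\ge3$ there are two AGT games with three terrains and integer costs:*

*(a) one with four nodes, two Blue types, one Red type and $W=2R+3$;*

*(b) one with six nodes, one Blue type, two Red types and $W=3R+3$.*

*Only the costs depend on $R$. In every equilibrium of either game, $T$ is unbounded and $\mathbb E[T]\ge\sqrt W/3$.*

*Proof.* The games are given in Section V and analyzed in the appendix.

Thus one hidden bit on either side already produces the largest possible order of delay. In these games, no strategy that reverts to the default outside a finite tree is exactly optimal for Blue.

### B. Cost of a Deadline

Although the duration grows as $c\to0$, the benefit that Blue draws from late play is small uniformly in $c$.

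**Theorem 3.** *Let $A=\lceil2\kappa\sqrt N\rceil$. For every integer $t\ge1$, Blue has a strategy $\sigma$ that follows the default strategy after $t$ rounds and satisfies*
$$\sup_\tau J(\sigma,\tau)\le V+8A^2D/t .$$
*Conversely, fix $t\ge1$ and take game (a) of Theorem 2 with $R\ge2t(4t+1)$. Every strategy $\sigma$ that is sure to arrive within $t$ Blue moves satisfies $\sup_\tau J(\sigma,\tau)\ge V+D/(12t)$.*

*Proof.* See appendix.

For Blue's strategies, this replaces the factor $W$ in the error $O(DW/t)$ by a constant that depends only on the sizes of the graph and of the type sets.

### C. Simultaneous Moves

In the *simultaneous variant*, Blue chooses an edge and pays its current cost while Red chooses the next terrain. Neither sees the other's choice until the round is over.

**Proposition 1.** *For every $k\ge2$ there are complete-information games in the simultaneous variant, with $k+2$ nodes, $k$ terrains and arbitrarily large $W$, that have an equilibrium lasting at least $W^{1-1/k}/(5k^2)$ rounds in expectation.*

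*Proof.* See appendix.

The exponent in Theorem 1 therefore depends on the players moving in turn.

## V. Numerical Illustration

This section describes the games of Theorem 2. Following [1], we call them Blue's game and Red's game. For an integer $R\ge3$, define $\delta\ge3$, $\mu$ and $\nu$ by
$$\delta(\delta-1)=2R,\qquad \mu=\frac{\delta-1}{\delta+1},\qquad \nu=\frac{\delta-2}{\delta}.$$
Both games have terrains $G^0,G^1,G^2$ and start in $G^0$. An *attack* is a switch from $G^0$ to $G^1$ or $G^2$, after which the terrain is fixed. Both games contain nodes $1$ and $2$, joined in both directions by edges of cost $1$. We call a move between these nodes a *crossing*. The priors are uniform.

### A. Blue's Game: A Hidden Goal

Blue starts at node $1$, and type $i\in\{1,2\}$ must reach node $f_i$. *Road $i$* is the edge $i\to f_i$. In $G^0$ both roads cost $R+2$. In $G^i$, road $i$ costs $2R+2$ and the other road costs $1$. The two goals are joined in both directions by edges of cost $2R+2$. Red may make either attack.

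The value is $R+2+\delta/2$. In equilibrium Blue paces between the two roads. When at its own road, it continues pacing with probability $\mu^2$, or $\mu$ on the very first move. After each crossing, Red attacks the road in front of Blue with probability $2/\delta$.

For $R=4950$ we have $\delta=100$ and $W=9903$. The value is $5002$, compared with $7427.5$ under complete information, and Blue makes about $25.1$ crossings on average.

### B. Red's Game: A Hidden Capability

Blue starts at node $0$ and must reach node $f$. Besides the crossings, the edges are $0\to1$, $i\to i'$ and $i'\to f$ for $i=1,2$. In $G^0$ every edge costs $1$. In $G^i$, the edges $1\to1'$ and $2\to2'$ cost $R+1$, the edge $i'\to f$ costs $2R+1$, and the others cost $1$. Red type $i$ can attack only by switching to $G^i$.

The value is $R+3+(\delta-1)/2$. Blue again paces, and at each visit to node $i$ it enters $i'$ with probability $1-\mu$. The Red type that could not punish this entry occasionally attacks first, which reveals it. For $R=4950$ the value is $5002.5$.

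## VI. Conclusion

We showed that, for a fixed graph and fixed type sets, equilibrium play in the AGT game lasts $O(\sqrt W)$ steps in expectation, and that this order is attained whichever player has private information. We also obtained the sharp rate $1/t$ for Blue's loss from a deadline. We have not determined the correct dependence on the size of the graph. In particular, we do not know whether $\kappa$ can be replaced by a polynomial in $n$ and the number of types.

## Appendix

### A. Proof of Lemma 1

The *$t$-round game* stops after $t$ rounds and charges an additional $D$ if Blue has not arrived. It is finite. Denote its payoff by $J^t$ and its value by $V^t\le2D$. Let $\sigma^t$ follow $\sigma$ for $t$ rounds and the default strategy afterwards. Since $\mathbb P(B>t)\le J/(ct)$,
$$J(\sigma^t,\tau)\le J^t(\sigma,\tau)\le(1+W/t)\,J(\sigma,\tau).\tag{2}$$
Hence in the original game Blue can guarantee $V^t$ and Red can guarantee $V^t/(1+W/t)$. So the upper and lower values equal a common number $V\le D$, and $\epsilon$-optimal pairs exist for all $\epsilon>0$.

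Given $(\sigma_k,\tau_k)$ as in the lemma, pass to a subsequence that converges at each of the countably many information sets, with limit $(\sigma,\tau)$. As a supremum of finite-horizon costs, $J$ is lower semicontinuous. Therefore $J(\sigma,\tau')\le V$ for all $\tau'$. Since $J^t$ is continuous, (2) gives, for all $\sigma'$ and $t$,
$$(1+W/t)J(\sigma',\tau)\ge\lim_kJ^t(\sigma',\tau_k)\ge\liminf_kJ(\sigma'^{\,t},\tau_k)\ge V.$$
Thus $(\sigma,\tau)$ is an equilibrium.

Finally, $J(\sigma_k,\tau_k)\le J(\sigma_k^t,\tau_k)+\epsilon_k$. Cancelling the cost of the first $t$ rounds gives
$$c\,\mathbb E_k[(B-t)^+]\le D\,\mathbb P_k(B>t)+\epsilon_k\le W(D+\epsilon_k)/t+\epsilon_k .$$
Also $\mathbb E_k[\min(B,t)]\to\mathbb E[\min(B,t)]$ for each $t$. Together these give $\mathbb E_k[B]\to\mathbb E[B]$. ∎

### B. Proof of Lemma 2

If Blue moved into $h'$, then $u_{h'}=u_{h'^-}$. If Red did, then $C(h')=C(h'^-)$ and $x_{h'}$ has support $\Theta_0^{\mathsf b}$. In both cases, (P) and the default strategy show that every entry of $u_{h'}$ is at most $C(h'^-)+D$. Every entry of $v_h$ is at least $C(h^-)$. Hence $\Gamma(h,h')\le C(h'^-)-C(h^-)+D$. Adding the same bound for $\Gamma(h',h)$ gives $M\le2D$.

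Now let $\ell(h)=\ell(h')$, and start a game from this common position with independent types.

- Blue's type is drawn from $x_h$. Blue plays as $\sigma$ does after $h^-$, except that if it moves first, it makes the move leading to $h$.
- Red's type is drawn from $y_{h'}$. Red plays as $\tau$ does after $h'^-$, except that if it moves first, it makes the move leading to $h'$. This move is legal for every type in the support of $y_{h'}$.

Let $P$ be the expected cost. We claim that
$$\langle x_h,u_{h'}\rangle-C(h'^-)\le P\le\langle y_{h'},v_h\rangle-C(h^-).$$
Suppose Blue moves first. Then $(y_{h'},u_{h'})=(y_{h'^-},u_{h'^-})$, so the left inequality is (P) for Blue at $h'^-$. The right inequality is (P) for Red at $h$, where all of $\Theta_0^{\mathsf r}$ has positive probability.

Suppose Red moves first. Then $(x_h,v_h)=(x_{h^-},v_{h^-})$, so the right inequality is (P) for Red at $h^-$. The left inequality is (P) for Blue at $h'$, where all of $\Theta_0^{\mathsf b}$ has positive probability.

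The claim gives (1). Adding (1) for $(h,h')$ and for $(h',h)$ gives $M(h,h')\le0$. ∎

### C. Proof of Lemma 3

Let $g$ have depth $t$. For $h$ equal to $g$ or below it, let $\beta(h)$ be the probability, given $h$, that the play does not repeat at $g$. If the likely path ends in a leaf, then $\beta(g)\ge q$. If $\mathcal C(g)$ is empty, then $\beta(g)=1$. We may therefore assume that $g_0,\dots,g_n$ are inner and that $\mathcal C(g)$ consists of sets $S_1\subsetneq\dots\subsetneq S_p$ with $p\ge1$.

Let $\mathcal N$ consist of $g$ and all children of $g_0,\dots,g_{n-1}$. Siblings have the same label, so every label on the path from $g$ to a vertex of $\mathcal N$ lies in $Z(g)\subseteq S_1$.

*Step 1: two walkers.* We show that
$$M(h,h')\le2D\,\beta(h)\beta(h')\qquad\text{for all }h,h'\in\mathcal N.\tag{3}$$
Sample independent plays through $h$ and through $h'$, and place a walker on each, at $h$ and at $h'$. We advance one walker at a time, as in the scheduled random walks of [11].

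The procedure has stages $k=1,\dots,p$. In stage $k$, advance the first walker as long as its vertex is inner and its next label lies in $S_k$. Then do the same with the second walker. Stop the whole procedure as soon as the two labels agree, and call this a *meeting*. Throughout stage $k$, both labels lie in $S_k$.

Suppose the play of one walker repeats at $g$, with set $S_k$ and times $t',t''$, and that no meeting occurs before its turn in stage $k$. It begins that turn at a depth below $t'$. For $k=1$ this holds because its depth is at most $t+n$. For $k>1$ it holds because all its labels since depth $t$ lie in $S_{k-1}\subsetneq\Lambda[t,t')$. Unless a meeting stops it, the walker then passes through the depths $t',\dots,t''-1$. It thereby shows every label of $S_k$, including that of the other walker. So a meeting occurs.

Consequently, there is no meeting only if neither play repeats at $g$. This has probability $\beta(h)\beta(h')$.

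The next label is determined by the current vertex, so the schedule uses only moves already made. Hence $2D-M$, evaluated at the two walkers, is a martingale, and it is nonnegative by Lemma 2. The procedure ends almost surely. By Fatou's lemma, $M(h,h')$ is at most the expected final value of $M$. By Lemma 2, the final value is at most $0$ after a meeting and at most $2D$ otherwise. This proves (3).

*Step 2: a two-sided bound.* Put $\xi=2D\beta(g)^2/q^2$ and
$$\Psi(h,h')=2D\,\beta(h)\beta(h')-M(h,h').$$
This function is a martingale in each argument, and it is nonnegative on $\mathcal N\times\mathcal N$. Thus, for $a<n$ and $h'\in\mathcal N$,
$$\mathbb P(g_{a+1}\mid g_a)\,\Psi(g_{a+1},h')\le\Psi(g_a,h'),$$
and likewise in the second argument. Since $M(g,g)=0$, iteration gives $\Psi(g_a,g_i)\le\Psi(g,g)/q^2=\xi$. Hence $M(g_a,g_i)\ge-\xi$. Also $\beta(g_a)\le\beta(g)/q$, so (3) gives $M(g_a,g_i)\le\xi$. Therefore
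$$|M(g_a,g_i)|\le\xi\qquad(0\le a,i\le n).\tag{4}$$

*Step 3: the cost of a cycle.* Among the $n+1$ vertices of the likely path, two have the same label, say $g_i$ and $g_j$ with $i<j$. Moves alternate, so $j-i=2r$ with $r\ge1$, and any $2r$ consecutive moves include exactly $r$ Blue moves. By (1),
$$\Gamma(g_j,g_i)\le C(g_i^-)-C(g_j^-)\le-rc .$$
On the other hand,
$$\Gamma(g_j,g_i)=\sum_{a=i+1}^{j}\big[\Gamma(g_a,g_i)-\Gamma(g_{a-1},g_i)\big].$$
A term vanishes if Red moves into $g_a$. If Blue does, then $\Gamma(g_i,g_a)=\Gamma(g_i,g_{a-1})$. The term then equals $M(g_a,g_i)-M(g_{a-1},g_i)$, which is at least $-2\xi$ by (4). It follows that
$$c\le2\xi=4D\beta(g)^2/q^2,$$
which is the assertion. ∎

### D. Proof of Theorem 1

We use a standard Ramsey-type fact. *A sequence of $3^r$ nonempty sets whose union has at most $r$ elements contains three adjacent nonempty blocks with the same union.* For $r=1$ this is clear. For $r>1$, cut the sequence into thirds. Either each third has the full union, or induction applies to one of them.

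Consider one phase and fix a nonempty set $Z$ of positions. The first *trial* is the first depth $t$ with $1\le t<L$ and $Z(h_t)=Z$. After a trial $t$, the next trial is the first such depth greater than $t+n$. A trial $t$ *succeeds* if the play follows the likely path of $h_t$. A trial is *marked* if it is the first one or if the previous trial succeeded. Whether $t$ is a trial, and whether it is marked, is determined by $h_t$.

We claim that every play has at most $3^n$ marked trials $t$ such that it does not repeat at $h_t$. Suppose there were $3^n+1$. The half-open intervals between them give $3^n$ sets of labels. Each interval contains a successful trial together with its whole likely path, so each set contains $Z$. By the fact above, four of these marked trials $i<t<t'<t''$ satisfy
$$\Lambda[i,t)=\Lambda[t,t')=\Lambda[t',t'')\supseteq Z .$$
Since $t'>t+n$, the play repeats at $h_t$, a contradiction.

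By the claim and Lemma 3, the expected number of marked trials is at most $2\cdot3^n\sqrt W/q$. There are at least as many marked trials as successes, and each trial succeeds with conditional probability at least $q$. So the expected number of trials is at most $2\cdot3^n\sqrt W/q^2$.

Every depth $1\le t<L$ with $Z(h_t)=Z$ is a trial or follows one by at most $n$ steps. Summing over $Z$ gives
$$\mathbb E[L]\le1+(2^n-1)(n+1)\cdot2\cdot3^nb^{2n}\sqrt W\le2(n+1)(6b^2)^n\sqrt W .$$

If the game continues after a leaf, start a new phase there. Neither support grows and at least one shrinks, so there are at most $|\Theta^{\mathsf b}|+|\Theta^{\mathsf r}|-1$ phases. The first root was arbitrary. Hence $\mathbb E[T-t\mid T>t]\le\kappa\sqrt W$ whenever $\mathbb P(T>t)>0$. Taking $t=0$ gives the first assertion. Markov's inequality, applied to successive blocks of $\lceil2\kappa\sqrt W\rceil$ steps, gives the second. ∎

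### E. Proof of Theorem 2

In both games, when Blue is at node $i\in\{1,2\}$, we call type $i$ of the informed player *near* and the other type *far*. We use the identities
$$R(1-\mu)=\delta\mu,\qquad R(1-\nu)=\delta-1,\qquad \frac{1+\mu}{1-\mu}=\delta,\qquad \frac{1+\nu}{1-\nu}=\delta-1 .$$

**(a)** Suppose Red attacks while Blue is at node $i$. After a *near attack*, on road $i$, the cheapest routes cost $2R+2$ for the near type and $2$ for the far type. After the other attack they cost $1$ and $2R+3$.

Entering the wrong road in $G^0$ leads to a cost of at least $3R+4$. Crossing and then taking the right road costs at most $2R+3$. Call a Blue strategy *regular* if it never enters the wrong road in $G^0$ and takes a cheapest route after an attack. Every strategy can be made regular without raising its cost against any Red strategy.

For a regular strategy, suppose Red never attacks. Let $m_j$ be the probability that Blue makes a $j$-th crossing and is then the far type, and put $m_0=1/2$. The corresponding probability for the near type is $m_{j-1}$. A near attack after crossing $j$ gives total expected cost $R+2+a_j$, where
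$$a_j=R(m_{j-1}-m_j)+\sum_{l=1}^{j}(m_{l-1}+m_l).\tag{5}$$
For the other attack, the first term is replaced by $-(R+1)(m_{j-1}-m_j)$.

Let $\sigma^*$ be the regular strategy with $m_j=\mu^j/2$. The two terms of (5) are then $\delta m_j$ and $\delta(1/2-m_j)$, so $a_j=\delta/2$. Never attacking gives the same cost, and the other attack gives strictly less. Thus $\sigma^*$ guarantees $R+2+\delta/2$.

Next suppose Red uses only near attacks. Let $z_j$ be the probability that it lets the first $j$ crossings pass without attacking, with $z_0=1$. Consider a Blue type that plans exactly $j$ crossings, where $j$ is even for type 1 and odd for type 2. It pays $R+2+e_j$, where
$$e_j=\sum_{l=1}^{j}\big[z_{l-1}+(-1)^{j-l}R(z_{l-1}-z_l)\big].\tag{6}$$
Let $\tau^*$ have $z_j=\nu^j$. The $l$-th term is then $\delta z_{l-1}$ if $j-l$ is even and $-\delta z_l$ otherwise. Hence $e_j=0$ for even $j$ and $e_j=\delta$ for odd $j$. Pacing until an attack costs the limit of these amounts. So $\tau^*$ also guarantees $R+2+\delta/2$, and $(\sigma^*,\tau^*)$ is an equilibrium.

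Let $(\sigma,\tau)$ be any equilibrium. Since the game is zero-sum, $(\sigma,\tau^*)$ and $(\sigma^*,\tau)$ are equilibria too.

- Being a best response to $\tau^*$, the strategy $\sigma$ avoids wrong roads and answers near attacks optimally. As $\tau^*$ uses every attack time, $a_j=\delta/2$ for all $j$. By (5), these equations determine $m_1,m_2,\dots$ successively.
- Being a best response to $\sigma^*$, the strategy $\tau$ uses only near attacks while Blue paces. As $\sigma^*$ uses every finite plan, each type is indifferent among its plans. So $e_j=e_0=0$ for even $j$, and the value forces $e_j=\delta$ for odd $j$. By (6), these equations determine $z_1,z_2,\dots$.

In every equilibrium, crossing $j$ therefore occurs with probability $z_{j-1}(m_{j-1}+m_j)>0$, where $m_j=\mu^j/2$ and $z_j=\nu^j$. The expected number of crossings is
$$\frac{1+\mu}{2(1-\mu\nu)}=\frac{\delta^2}{4\delta-2}\ge\frac\delta4 .$$
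Each crossing is followed by a Red move, so $\mathbb E[T]\ge\delta/2$. Finally, $W=2R+3\le\delta^2$.

**(b)** Red's $j$-th turn precedes Blue's $j$-th *decision* in $G^0$, which is to cross or to enter. An attack at that turn leaves Blue a remaining cost of $R+2$ if it is made by the far type, and $R+3$ if it is made by the near type. Entering costs $2$ against the far type. It costs $2R+2$ against the near type, which then does best to attack. We take these final responses as given, and we measure total costs relative to $R+3$.

Suppose only the far type attacks while Blue paces. Let $m_j$ be the probability that Red is the far type at turn $j$ and does not attack in turns $1,\dots,j$, and put $m_0=1/2$. The plan of entering at decision $j$ costs
$$a'_j=R(m_{j-1}-m_j)+\sum_{l=1}^{j-1}(m_{l-1}+m_l).$$
Let $\tau^*$ have $m_j=\nu^j/2$. The two terms are then $(\delta-1)m_{j-1}$ and $(\delta-1)(1/2-m_{j-1})$. So $a'_j=(\delta-1)/2$, and pacing until an attack costs the same.

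Let $z_j$ be the probability that Blue, if not attacked, crosses at each of its first $j$ decisions. Fix a Red type, and put $s_l=1$ if it is near at turn $l$ and $s_l=-1$ otherwise. The plan of attacking at turn $j$ earns
$$e'_j=\sum_{l=1}^{j-1}\big[z_l+s_lR(z_{l-1}-z_l)\big]+z_{j-1}\mathbf 1[s_j=1].$$
Let $\sigma^*$ have $z_j=\mu^j$. The $l$-th term is then $(\delta-1)z_{l-1}$ if $s_l=1$ and $-(\delta-1)z_l$ otherwise. So an attack made while far earns $\delta-1$ for type 1 and $0$ for type 2. Waiting until Blue enters earns the same. An attack made while near earns less, by $(\delta-2)z_{j-1}>0$. Hence $(\sigma^*,\tau^*)$ is an equilibrium.

As in (a), every equilibrium strategy is a best response to the opposing strategy of this pair. So it makes the assumed final responses where that strategy calls for them, and Red does not attack while near before Blue enters. The strategy $\sigma^*$ uses every entry time, and $\tau^*$ uses every far attack time. The resulting indifference equations for $a'_j$ and $e'_{j+1}$ determine $m_j$ and $z_j$ successively.

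In every equilibrium, decision $j$ is therefore reached with probability $z_{j-1}(m_{j-1}+m_j)>0$, where now $m_j=\nu^j/2$ and $z_j=\mu^j$. The expected number of decisions is
$$\frac{1+\nu}{2(1-\mu\nu)}=\frac{\delta^2-1}{4\delta-2}\ge\frac\delta4 .$$
Thus $\mathbb E[T]\ge\delta/2$. Since $W=3R+3\le3\delta^2/2$, this is at least $\sqrt W/3$. ∎

### F. Proof of Theorem 3

A *start* consists of a position with Blue to move and a pair of priors. Let $J_\eta$ and $V_\eta$ be the payoff and the value after adding a surcharge $\eta\in[0,D]$ to every edge cost. Recall that $V^t$ is the value of the $t$-round game, without surcharge. Inequalities between values below are asserted for all starts.

*Step 1: the effect of a surcharge.* We show that
$$V_\eta\le V_0+A\sqrt{D\eta}.\tag{7}$$
Let $\eta<\eta'$. Take an equilibrium strategy $\sigma$ for surcharge $\eta$ and an equilibrium strategy $\tau'$ for surcharge $\eta'$. Then
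$$0\le V_{\eta'}-V_\eta\le J_{\eta'}(\sigma,\tau')-J_\eta(\sigma,\tau')=(\eta'-\eta)\,\mathbb E_{\sigma,\tau'}[B].$$
The last expectation is at most $V_\eta/c\le ND/c$, so $V_\eta$ is Lipschitz in $\eta$.

We also have $J_{\eta'}\le(1+(\eta'-\eta)/c)J_\eta$. Hence, as $\eta'\downarrow\eta$, the pair $(\sigma,\tau')$ is $o(1)$-optimal for surcharge $\eta$. For $\eta>0$, that game has cost ratio at most $ND/\eta$. By Lemma 1 and Theorem 1, the upper right derivative of $V_\eta$ is at most $\kappa\sqrt{ND/\eta}$. Integration gives (7).

*Step 2: trading surcharge for time.* We show that, for integers $t,j\ge0$,
$$V^t\le V_\eta+j\eta\quad\Longrightarrow\quad V^{t+j}\le V_\eta.\tag{8}$$
Let Blue follow an equilibrium strategy $\sigma$ for surcharge $\eta$ during the first $j$ rounds. Consider a history of $j$ rounds that is possible under $\sigma$ and after which Blue has not arrived. Let $s$ be its position and $x$ the conditional law of Blue's type, which does not depend on Red's strategy. Let $\Phi$ be the set of Red types that have positive prior probability and can produce this history.

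For $\phi\in\Phi$, let $v(\phi)$ be the supremum of the expected remaining cost, with surcharge, that $\phi$ can obtain against $\sigma$. It is finite because $V_\eta$ is. For every $y\in\Delta(\Phi)$,
$$V^t(s,x,y)\le V_\eta(s,x,y)+j\eta\le\langle y,v\rangle+j\eta .$$
Apply the minimax theorem to the $t$-round game in which Red also chooses $\phi\in\Phi$ and receives $J^t-v(\phi)$. It yields one continuation for Blue that holds every $\phi\in\Phi$ to at most $v(\phi)+j\eta$. Let Blue switch to this continuation.

At such a history, the surcharges already incurred would total exactly $j\eta$. So the payoff of any Red strategy in the $(t+j)$-round game is at most $\sup_\tau J_\eta(\sigma,\tau)=V_\eta$. This proves (8).

*Step 3: iteration.* Put $\eta_k=4^{-k}D$ and $t_k=4A(2^k-1)$. We show by induction that $V^{t_k}\le V_{\eta_k}$. For $k=0$ this holds because, with surcharge $D$, any move costs at least $D$. For $k\ge1$, put $j=t_k-t_{k-1}=2A\cdot2^k$. By (7),
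$$V^{t_{k-1}}\le V_{\eta_{k-1}}\le V_0+2AD\,2^{-k}\le V_{\eta_k}+j\eta_k ,$$
and (8) completes the induction.

Given $t$, take the largest $k$ with $t_k\le t$, so that $t<8A\cdot2^k$. Let Blue play optimally in the $t_k$-round game and then follow the default strategy. By the first inequality of (2) and by (7), this guarantees
$$V^{t_k}\le V+AD\,2^{-k}\le V+8A^2D/t .$$

*Lower bound.* The condition on $R$ says that $\delta\ge4t+1$. Make the given strategy regular, as in Appendix E. This replaces a wrong-road detour of at least two moves by two moves. So if Red never attacks, Blue still arrives within $t$ moves, and $m_t=0$. Hence some $j\le t$ has $m_{j-1}-m_j\ge1/(2t)$. By (5), a near attack after crossing $j$ yields a cost that exceeds the value by at least
$$\frac R{2t}-\frac\delta2=\frac R{2t}-\frac R{\delta-1}\ge\frac R{4t}\ge\frac D{12t},$$
where we used $D=2R+3\le3R$. ∎

### G. Proof of Proposition 1

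The construction adapts the Purgatory game of [12]. For an integer $\lambda\ge2$, put $U_0=2(1+\lambda+\dots+\lambda^{k-1})$ and $H=1+\lambda U_0$. The nodes are the initial node $0$, the nodes $1,\dots,k$ and the goal $f$. Red may always choose any of $G^1,\dots,G^k$. For $1\le i\le k$, the edges and their costs in $G^j$ are as follows.

- The edge $0\to i$ costs $1$.
- The edge $i\to f$ costs $1$ if $j=i$, and $H$ otherwise.
- The edge $i\to0$ costs $1$ if $j>i$, and $H$ otherwise.

Then $W=1+H\le5\lambda^k$.

Define a potential $U$ that equals $U_0$ at node $0$ and $0$ at $f$. At node $i$ in terrain $G^j$, let $U(i,j)$ be $1$ if $j=i$, $H$ if $j<i$, and $1+U_0$ if $j>i$. This is the minimum, over the two outgoing edges, of the edge cost plus the next potential. Let Blue take a minimizing edge.

At node $0$, let Blue choose $i$ with probability $p_i=2\lambda^{k-i}/U_0$, and let Red choose $j$ with probability $r_j=2\lambda^{j-1}/U_0$. For every $j$,
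$$\sum_ip_iU(i,j)=1+U_0-U_0p_j+(\lambda-1)U_0\sum_{i>j}p_i=U_0-1 .$$
In the same way, $\sum_jr_jU(i,j)=U_0-1$ for every $i$.

So the accumulated cost plus $U$ is a martingale under Blue's strategy, whatever Red does. It is a submartingale under Red's strategy, whatever Blue does. The potential is bounded and nonnegative, and finite expected cost forces arrival. Both strategies therefore guarantee $U_0$ and form an equilibrium.

After leaving node $0$, Blue returns unless $j\le i$. This event has probability
$$\sum_{j\le i}p_ir_j\le4k^2\lambda^{k-1}/U_0^2\le k^2\lambda^{1-k}.$$
The expected number of rounds is thus at least $\lambda^{k-1}/k^2\ge W^{1-1/k}/(5k^2)$. ∎
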